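\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ESF}{\mathrm{ESF}}

\begin{document}

\title{On the validity of the coalescent for samples of size $o(N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a sample of size $n=o(N)$ from a Cannings population of size $N$, assuming only that the probability of two individuals being siblings is positive and tends to zero. For fixed $n$ it is known exactly when Kingman's coalescent applies. For growing $n$ we find the necessary and sufficient condition for the sampled types to approach the coalescent prediction in total variation under all schemes of mutation, selection and recombination, when the scaled rate, the scaled time and the number of parents involved in an event are fixed. The condition involves only expected numbers of distinct parents. It holds for every $n=o(N)$ in the Wright--Fisher model, but can fail for every positive power of $N$ even when the offspring variance is bounded.
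\end{abstract}

\section{Introduction}
Paint $N$ balls independently, each red with probability $p$, and make $n$ draws from them with replacement. Write $R$ for the number of red balls and $S$ for the number of different balls drawn. The chance of seeing only red can be computed from either variable, so
\begin{equation} \label{urn}
\E\big((R/N)^n\big) = \E(p^S)\,.
\end{equation}
Ahle \cite{ahle} bounds these moments through the left side. Lepp\"al\"a \cite{leppala} works with the right side, obtaining a lower bound from $\E(S)$ and then the exponential rate when $n$ is proportional to $N$. If we call the balls parents and the draws children, \eqref{urn} describes one generation of the Wright--Fisher model, and says that a sample can be studied through its ancestry. Population genetics does this over many generations, replacing the true ancestry by Kingman's coalescent \cite{kingman}, in which lines merge one pair at a time. How large can the sample be before it reveals the replacement? We shall see that for $n=o(N)$ the answer depends only on how $\E(S)$ grows with the sample size.

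In a \emph{Cannings model} \cite{cannings} the $N$ members of a generation have $\nu_1,\dots,\nu_N$ children, where $\nu$ is an exchangeable vector with sum $N$, drawn afresh in each generation. The children are numbered in uniformly random order. The Wright--Fisher model is the symmetric multinomial case. Let $c>0$ be the probability that two given individuals are siblings, and let $S_m$ be the number of distinct parents of $m$ given individuals. We define $\eps_m$ and $\Gamma_n$ by $\eps_0=\eps_1=\eps_2=0$ and
\[
\E(S_m) = m-\binom m2 c\,(1-\eps_m)\,, \qquad \Gamma_n^2=\sum_{m=3}^n \frac{\eps_m^2}{m}\,.
\]
Thus $\eps_m$ measures how much more slowly $m$ lines are lost than in the coalescent. As Lemma \ref{one} shows, for $3\le m\le N$ and up to absolute constant factors,
\begin{equation} \label{explicit}
\eps_m \asymp \frac{\E\big(\nu_1(\nu_1-1)\min\{1,\, m(\nu_1-2)/N\}\big)}{\E\big(\nu_1(\nu_1-1)\big)}\,.
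\end{equation}

Individuals carry types from a measurable space $E$. Fix $\theta>0$, an integer $d\ge1$ and a probability kernel $\gamma$ from $E^d$ to $E$. Each child is independently \emph{exceptional} with probability $u=\theta c/2$, and otherwise inherits the type of its parent. An exceptional child has $d$ \emph{donors}: its own parent and $d-1$ independent uniform members of the parental generation. Its type is drawn from $\gamma$ applied to their types. The kernel may alter the first type (mutation), splice two types (recombination), prefer one type to another (selection), or mix these. Let $\mu_n(t)$ be the law of the types of $n$ individuals drawn without replacement after $t$ generations.

The coalescent prediction $\pi_n(T)$ comes from the usual ancestral graph \cite{krone, donnelly}. Follow $n$ lines backwards for time $T$, merging each pair at rate one and replacing each line by $d$ donors at rate $\theta/2$. Give the final lines independent types from the empirical distribution of the initial population, and pass the types forward using $\gamma$. In the \emph{infinite alleles model} every exceptional child receives a new type. We write $Q_n$ for the stationary law of the partition of the sample by type in that model. Its coalescent counterpart is the Ewens sampling formula $\ESF_n$ with parameter $\theta$ \cite{ewens}. Distances are measured in total variation, $\|\mu\|=\sup_A|\mu(A)|$.

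M\"ohle \cite{mohle} showed that the genealogies of samples of fixed size converge to Kingman's coalescent exactly when $\eps_3\to0$. The results we know of for growing samples concern the neutral Wright--Fisher model. Melfi and Viswanath \cite{melfi} prove that with high probability the genealogy has only single binary mergers when $n\le N^{1/3-\delta}$, and in \cite{melfi2} they expand the expected frequency spectrum. Gan and Ross \cite{gan} justify the Ewens formula in total variation for $n\ll N^{1/6}(\log N)^{-1/2}$, ask for the true range, and point out an obstacle to treating Cannings models. When $n$ is comparable to $N$, the expected number of rare variants is known to deviate from the prediction \cite{wakeley, bhaskar}. Bhaskar, Clark and Song \cite{bhaskar} ask how the accuracy for large samples depends on the model of reproduction.

Theorem \ref{main} answers this for all Cannings models in the range $n=o(N)$, without moment assumptions, and with selection and recombination included. For $n=3$ its condition is M\"ohle's. The reason for its form is that about $\theta/m$ events occur while there are $m$ lines, slower merging raises this number by a fraction of about $\eps_m$, and such perturbations add in squares, as in Kakutani's theorem \cite{kakutani}. The link between the speed of merging and the number of alleles is familiar from $\Lambda$-coalescents \cite{bbl}. The main work is to show that the sample reveals nothing else, although its genealogy may contain many multiple mergers. We make no claim of convergence for $n$ comparable to $N$ or for $\theta$ growing with $N$, and we give a rate only in the infinite alleles model.

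\begin{theorem} \label{main}
Let $N\to\infty$ along a sequence of Cannings models with $0<c\to0$, and let $3\le n=o(N)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma_n\to0$.
\item[(b)] For all fixed $\theta>0$, $T>0$ and $d\ge1$,
\[
\big\|\mu_n(\lfloor T/c\rfloor)-\pi_n(T)\big\|\to0\,,
\]
uniformly in the type space, the kernel $\gamma$ and the initial population.
\item[(c)] For some fixed $\theta>0$, $\|Q_n-\ESF_n\|\to0$.
\end{enumerate}
Moreover, for every Cannings model with $0<u\le1$ and all $3\le n\le N$,
\begin{equation} \label{rate}
\|Q_n-\ESF_n\|\le C_\theta\,(\Gamma_n+nc+n/N)\,.
\end{equation}
\end{theorem}

\begin{corollary} \label{examples}
Assume the setting of Theorem \ref{main}.
\begin{enumerate}
\item[(i)] If $\E(\nu_1(\nu_1-1)(\nu_1-2))=O\big(\E(\nu_1(\nu_1-1))\big)$, as in the Wright--Fisher model, then (b) holds for every $n=o(N)$.
\item[(ii)] Fix $\alpha\ge0$, $\alpha\ne1$. Suppose that for some $\kappa_N>0$ the ratio of $\Prob(\nu_1=j)$ to $\kappa_Nj^{-3}(\log j)^{-\alpha}$ is uniformly bounded above for $j\ge2$, and uniformly bounded away from zero for $2\le j\le N/2$. If $\alpha>3/2$, then (b) holds for every $n=o(N)$. If $\alpha\le3/2$, then (b) holds if and only if
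\[
\log n=o\big((\log N)^{2\max\{\alpha,1\}/3}\big)\,.
\]
For every $\alpha>1$ there are such models with bounded offspring variance.
\end{enumerate}
\end{corollary}

\section{Proof of the sufficiency}

The letter $C$ stands for constants that depend only on $\theta$ unless we say otherwise, and in an identity between measures $O(x)$ is a signed measure of norm at most $Cx$. For a vector $\lambda$ of positive integers put
\[
r=\sum_i(\lambda_i-1)\,,\qquad b=\sum_i(\lambda_i-2)_+\,.
\]
When $\lambda$ lists the sizes of the sibling groups among $m$ given individuals, we write $r_m=\E(r)=\binom m2c(1-\eps_m)$ and $b_m=\E(b)$. Finally, let
\[
\Delta_m=\eps_m-\eps_{m-1}\,,\qquad \eta_m=\Delta_{\max\{m,3\}}+c+\frac1N\,,\qquad w_m=c\sum_{k=1}^mk\eta_k\,.
\]
We begin by showing that the numbers $\eps_m$ control everything we need about one generation.

\begin{lemma} \label{one}
Formula \eqref{explicit} holds. For $3\le m\le N$ we have $b_m=3\binom m3c\,\Delta_m$, the sequence $\Delta_m$ is nonnegative and nonincreasing, and
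\begin{equation} \label{concave}
(m-2)\Delta_m\le\eps_m\,,\qquad m\eps_m^2\le9\sum_{k\le m}\eps_k^2\,,\qquad \eps_m\le3\Gamma_m\,.
\end{equation}
For $1\le m\le N$,
\begin{equation} \label{errors}
\frac{b_m}{m}+\frac{\E(r(r-1))}{m^2}+m^2c^2\le Cm^2c\,\eta_m\le 2Cw_m\,.
\end{equation}
In the setting of Theorem \ref{main}, $\eps_n\to0$ implies $nc\to0$.
\end{lemma}
\begin{proof}
We obtain $r$ by summing, over all pairs of siblings, two divided by the size of their group. Hence $\eps_m=\E(B/(B+2))$, where we condition the first two individuals to be siblings and $B$ counts their siblings among the other $m-2$. Under this conditioning their family has size $j$ with probability proportional to $j(j-1)\Prob(\nu_1=j)$. Given $j$, the variable $B$ is hypergeometric with mean $z=(m-2)(j-2)/(N-2)$, so the mean of $B/(B+2)$ lies between $(1-e^{-z})/3$ and $\min\{1,z\}$. This gives \eqref{explicit}.

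Delete a uniformly chosen individual. This lowers $r$ by one for exactly $2r-b$ of the choices, so $m(r_m-r_{m-1})=2r_m-b_m$, which is the formula for $b_m$. It lowers $b$ by one for at most $3b$ of the choices, so $b_{m-1}\ge(1-3/m)b_m$ and $b_m/\binom m3$ is nonincreasing. Thus $\eps_m$ is nondecreasing and concave for $m\ge2$. In particular $\eps_k\ge\eps_m(k-2)/(m-2)$ for $2\le k\le m$, and \eqref{concave} follows.

Let $Y_j$ be the number of groups of size $j$. As $r-Y_2\le2b$ and $r+Y_2\le m$, we have $r(r-1)\le Y_2(Y_2-1)+2mb$. Condition on $\nu$, and take two parents with $\nu_i\ge\nu_j\ge2$. If $\nu_i\ge3$, the probabilities that they have $(2,2)$ and $(3,1)$ children among the $m$ individuals are in the ratio
\[
\binom{\nu_i}2\binom{\nu_j}2\Big/\left(\binom{\nu_i}3\nu_j\right)=\frac{3(\nu_j-1)}{2(\nu_i-2)}\le3\,.
\]
Such pairs therefore contribute at most $6\E(Y_3Y_1)\le6mb_m$ to $\E(Y_2(Y_2-1))$. If $\nu_i=\nu_j=2$ and both children of $i$ are among the $m$, the same holds for $j$ with probability at most $m^2/N^2$. These pairs contribute at most $m^2\E(Y_2)/N$. Altogether
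\[
\E(r(r-1))\le8mb_m+m^2r_m/N\,.
\]
This proves \eqref{errors}, since $\eta_m$ is nonincreasing.

If $\eps_n\le1/2$, then $b_n\le2\eps_nr_n$ by \eqref{concave}. From $r_n^2\le r_n+\E(r(r-1))$ we get $r_n\le1+16n\eps_n+n^2/N$, and so $nc\le C(1/n+\eps_n+n/N)$. The last claim follows because $\min\{nc,C/n\}\le\sqrt{Cc}\to0$.
\end{proof}

Number the generations backwards, with the sample in generation $0$. Trace each sampled individual from parent to parent, and \emph{kill} its line at the first exceptional individual. Let $A_s$ be the number of distinct lines that reach generation $s$, and $M_s$ the number killed there. We also use a \emph{thinned} version of this process: when there are $m$ lines, each is killed with probability $u(1-\eps_m)$ instead of $u$.

\begin{lemma} \label{lines}
Suppose $A_0=n$, $\eps_n\le1/2$ and $nc\le1$, and put $\tau_s=1/n+cs$. For both processes and $1\le k\le n$,
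\begin{gather}
\E(A_s^2;\,A_s\ge2)\le256\,\tau_s^{-2}\,,\qquad \sum_{s\ge0}\Prob(A_s\ge k)\le\frac{C}{ck}\,, \label{speed}\\
\E\Big(\sum_{s\ge0}w_{A_s}\Big)\le C\sum_{k\le n}\eta_k\,,\qquad \E\Big(\sum_{s\ge0}cA_s\eps_{A_s}^2\Big)\le C\Gamma_n^2\,. \label{sums}
\end{gather}
For $n\ge3$ we have $\sum_{k\le n}\eta_k\le3\eps_n+nc+n/N$.
\end{lemma}
\begin{proof}
Given $A_s=m\ge2$, the mean of $A_{s+1}^2$ is at most $m(m-r_m)\le m^2-cm^3/8$. By Jensen's inequality $v_s=\E(A_s^2;A_s\ge2)$ satisfies $v_{s+1}\le v_s(1-c\sqrt{v_s}/8)$, so $v_{s+1}^{-1/2}\ge v_s^{-1/2}+c/16$. This gives the first bound. For $k\ge2$ the second follows by summing $\min\{1,256(csk)^{-2}\}$, and for $k=1$ we add the mean lifetime $1/u$ of a single line. For \eqref{sums}, write $w_m$ and the bound \eqref{concave} on $m\eps_m^2$ as sums over $k\le m$, and apply the second bound in \eqref{speed} to each $k$. The last claim holds because the $\Delta_k$ telescope.
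\end{proof}

Fix an integer $l\ge0$. In the next three lemmas constants may also depend on $l$. Stop the process in the first generation with at most $l$ lines. Group the sampled individuals according to the killed or surviving line they belong to, and \emph{mark} the blocks of the surviving lines. Call the law of this marked partition $Q_n^l$, so that $Q_n^0=Q_n$. We identify an exchangeable marked partition with the multiset of its block sizes and marks, which preserves total variation distances.

Let $U$ be the kernel that adds one element to a block chosen with probability proportional to its size, and let $V$ add an unmarked block of size one. The coalescent analogue $H_m$ of $Q_m^l$ consists of $m$ marked singletons for $m\le l$, and is given for $m>l$ by
\begin{equation} \label{hoppe}
(m-1+\theta)H_m=(m-1)UH_{m-1}+\theta VH_{m-1}\,.
\end{equation}
These laws are classical \cite{watterson}. For $l=0$ this is Hoppe's urn \cite{hoppe}, and $H_m=\ESF_m$.

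We realize $H_a$, for $a\ge l$, by a version of the Laguerre configurations of Foata and Strehl \cite{foata}. A \emph{configuration} on $a$ points is a directed graph with $a-l$ arcs, loops allowed, in which all in-degrees and out-degrees are at most one. It consists of $l$ paths and some cycles. Choose one with probability proportional to $\theta^{\#\text{cycles}}$. Given that a particular arc is present, contracting it (or deleting its point, if it is a loop) leaves a random configuration on $a-1$ points. So a given point has no predecessor with probability $l/a$, and otherwise its predecessor is itself with weight $\theta$ and each other point with weight one. Contracting a uniformly chosen arc shows that the components, with the paths marked, obey \eqref{hoppe}. They therefore have law $H_a$.

For positive integer weights $\lambda=(\lambda_1,\dots,\lambda_a)$, partition the $a$ points according to $H_a$, and let $F_\lambda$ be the law of the total weights and marks of the blocks. This is the partition of a set of children whose parents follow $H_a$. Let $F_{\lambda,i}$ be the same law with the block containing point $i$ distinguished. The next lemma says that this distinguished block hardly depends on $\lambda_i$. Its proof resembles the coupling of two renewal processes.

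\begin{lemma} \label{switch}
If $a\ge l$, $a>3r$ and $\lambda_j=1$, then $\|F_{\lambda,i}-F_{\lambda,j}\|\le C(\lambda_i-1)/a$ for every $i$.
\end{lemma}
\begin{proof}
Let $i\ne j$. In a random configuration grow two paths backwards from $i$ and $j$, always extending the lighter one by the predecessor of its first point. Stop with success when their weights are equal. Stop with failure if the required predecessor does not exist or already lies on one of the two paths.

After a success, let the two paths trade places: contract each to a point, transpose the two points, and expand again. This preserves the number of cycles and the weights and marks of the components. It is an involution on the successful configurations, since the exploration inspects only arcs inside the two paths. It also moves $j$ into the component that held $i$. Hence the distance is at most the probability of failure.

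Let $G$ be the absolute difference of the two weights, initially $\lambda_i-1$. When $G\ge1$, adding a point of weight $x$ changes $G$ to $|G-x|\le G+x-2$. After $k$ extensions we thus have $G\le r-k$, so a further step is tried only when $k\le r-1$. By the contraction property this step fails with probability at most $C/a$. Otherwise it adds a uniformly chosen unexplored point, whose mean weight is at most $1+r/(a-r-1)\le3/2$. If we set $G=0$ upon failure, each step lowers $G$ by at least $1/2$ on average. The expected number of steps is therefore at most $2(\lambda_i-1)$.
\end{proof}

As a consequence, a generation acts to first order only through the number $r$ of lines it removes.

\begin{lemma} \label{expand}
If $\lambda$ has sum $m$, then $\|F_\lambda-H_m\|\le Cr/m$. If also $m>\max\{l,1\}$, then
\begin{equation} \label{linear}
F_\lambda=H_m+r\,(UH_{m-1}-H_m)+O\Big(\frac bm+\frac{r(r-1)}{m^2}\Big)\,.
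\end{equation}
\end{lemma}
\begin{proof}
By \eqref{hoppe}, $\|UH_{m-1}-H_m\|\le C/m$ for $m>\max\{l,1\}$. As $b\le r$, the first claim then follows from \eqref{linear}, and for smaller $m$ it is trivial. Formula \eqref{linear} is exact for $r\le1$. For $r\ge2$ it is trivial unless $r\le m/10$ and $m\ge2l$, which we now assume. All weight vectors below have at least $a=m-r$ parts and excess $\sum_i(\lambda_i-1)$ at most $r$, so Lemma \ref{switch} applies to them.

We claim that splitting a part $x+1$ into two parts $x$ and $1$ changes $F$ by $O(1/m)$. Let $\rho$ be the vector in which that part, say the $j$th, is simply replaced by $1$. The law before the split is obtained from $F_{\rho,j}$ by adding $x$ to the distinguished block. After the split, the point of weight $x$ has a predecessor other than itself with probability $1-O(1/m)$. Contracting that arc shows that the law is then obtained in the same way from $F_{\rho,i}$, with $i$ uniform. Averaging Lemma \ref{switch} over $i$ proves the claim.

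Let $G_i$ be the law $F$ for the vector with $i$ twos and $a-i$ ones. With $b$ splits each, $\lambda$ and the vector of $G_r$ reduce to the same vector, so $F_\lambda=G_r+O(b/m)$. Applying $U$ to $G_i$ means choosing a point proportionally to its weight and enlarging its block. The point has weight two with probability $O(i/m)$, so Lemma \ref{switch} gives $UG_i=G_{i+1}+O(i/m^2)$. As $G_0=H_a$, we get $G_r=U^rH_a+O(r(r-1)/m^2)$.

Finally, by \eqref{hoppe},
\[
U^rH_a-H_m=\sum_{i=0}^{r-1}\frac{\theta}{m-1-i+\theta}\,U^i(U-V)H_{m-1-i}\,.
\]
The same telescoping gives $U^iH_{m-1-i}=H_{m-1}+O(i/m)$. Also $U^iV$ can be replaced by $VU^i$ at cost $O(i/m)$, the chance that the new singleton is enlarged. So the $i$th term differs by $O(i/m^2)$ from the term with $i=0$, which is $UH_{m-1}-H_m$.
\end{proof}

\begin{lemma} \label{marked}
For $3\le n\le N$ we have $\|Q_n^l-H_n\|\le C(\Gamma_n+nc+n/N)$. In particular \eqref{rate} holds.
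\end{lemma}
\begin{proof}
We may assume $\Gamma_n\le1/6$ and $nc\le\min\{1,1/\theta\}$, so that Lemma \ref{lines} applies and $u\le1/2$. The relative entropy of a Bernoulli law with mean $u(1-\eps)$ with respect to one with mean $u$ is at most $2u\eps^2$. By the chain rule and \eqref{sums}, the thinned process has relative entropy at most $C\Gamma_n^2$ with respect to the true one. By Pinsker's inequality it is enough to treat the thinned process.

Start from $m>\max\{l,1\}$ lines, run one thinned generation, and partition the remaining lines according to the law $H$ of the appropriate size. The result is $\E(V^MF_\lambda)$, where $M$ lines are killed and $\lambda$ lists the sibling groups of the others. Here $\E(M)=mu(1-\eps_m)=\theta r_m/(m-1)$. Up to errors $O(m^2c^2)$, the variable $M$ equals $1$ with probability $\E(M)$ and equals $0$ otherwise. Use \eqref{linear} when $M=0$ and the first claim of Lemma \ref{expand} when $M=1$. By \eqref{errors}, and because $\E(M)r_m/m\le Cm^2c^2$,
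\[
\E(V^MF_\lambda)=H_m+r_m(UH_{m-1}-H_m)+\frac{\theta r_m}{m-1}(VH_{m-1}-H_m)+O(w_m)\,.
\]
The two middle terms cancel by \eqref{hoppe}. In the remaining case $m=1$, $l=0$, the result is exactly $H_1$.

Let $P_s$ be the law obtained by running the stopped thinned process from $n$ lines for $s$ generations and then partitioning the remaining lines according to $H$. Then $P_0=H_n$, and $P_s$ converges to the law of the marked partition of the thinned process. We have just shown that $\|P_{s+1}-P_s\|\le C\,\E(w_{A_s})$, so \eqref{sums} finishes the proof.
\end{proof}

We can now pass to general types. Apart from the types of the $l$ surviving lines, the marked partition lacks only the donors of the killed lines. These donors lived so recently that they can be imitated by random members of the sample itself.

\begin{proof}[Proof of Theorem \ref{main}, (a) implies (b).]
Let $t=\lfloor T/c\rfloor$. In this proof constants may depend on $\theta$, $d$ and $T$ but not on $l$, and all estimates are uniform in $E$, $\gamma$ and the initial population. By Lemma \ref{one}, $\eps_n\to0$ and $nc\to0$.

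Samples of fixed size are handled in the classical way. For fixed $m$, \eqref{errors} gives $\E(r(r-1))=o(c)$. Trace a sample through both parents and donors. While the number of lines is bounded, each transition of the ancestral graph occurs in one generation with probability $c$ times its rate, up to $o(c)$, and any other change has probability $o(c)$. The graph does not explode, and drawing boundedly many initial individuals with or without replacement makes no difference in the limit. Coupling generation by generation gives, for every fixed $l$,
\begin{equation} \label{fixed}
\max_{g\le t}\|\mu_l(g)-\pi_l(cg)\|\to0\,.
\end{equation}
Passing to subsequences, we may therefore assume $n\to\infty$.

For $1\le l<n$ define a law $\Psi_{l,n}$ as follows. Partition the sample according to $H_n$, and independently give the $l$ marked blocks types with law $\pi_l(T)$. Let each unmarked block point to $d$ independent uniform members of the sample, and draw its type from $\gamma$ applied to theirs. If the pointers form a cycle among the unmarked blocks, output a special symbol instead. We shall prove
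\begin{equation} \label{goal}
\limsup_{N\to\infty}\|\mu_n(t)-\Psi_{l,n}\|\le Cl^{-1/9}\,.
\end{equation}
This is enough. Indeed, take a Wright--Fisher population whose size $N'$ is a multiple of $N$, with the same initial empirical distribution. By \eqref{fixed}, if $N'$ grows fast enough, the law of its sample of size $n$ is within $o(1)$ of $\pi_n(T)$. By \eqref{explicit} these models satisfy (a), so \eqref{goal} holds also with $\pi_n(T)$ in place of $\mu_n(t)$. Letting $l\to\infty$ then gives (b).

The \emph{origin} of an individual is the first exceptional individual on its line of parents, itself included, or its ancestor in the initial generation $t$ if there is none. Every individual has the type of its origin. Let $\hat y$ be the empirical distribution of the origins of the sample, and let $K=\sum_{s<t}M_s$. By \eqref{speed}, a sample of any size $k\le n$ has on average at most
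\begin{equation} \label{origins}
u\sum_{s<t}\E(A_s)+\E(A_t)\le C\log(2k)
\end{equation}
distinct origins. With the Markov property this also gives $\E(K^2)\le C\log^2(2n)$.

Let $\sigma$ be the first $s$ with $A_s\le l$, or $t$ if that comes earlier. By \eqref{speed}, $\E(c\sigma)\le C/l$. Call the exceptional individuals at which lines are killed in generations $s<\sigma$ \emph{recent}. Let $\mathcal O$ record the lines up to generation $\sigma$ and the whole history, with types, of generation $\sigma$ and all older generations. It determines $\hat y$, but does not list the donors of recent individuals. We keep $\mathcal O$ and replace the origins of these donors, one at a time, by independent draws from $\hat y$. Each replacement costs at most the expected distance between $\hat y$ and the conditional law of the origin being replaced, given $\mathcal O$ and the origins of the other donors. By convexity we may condition on more.

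Consider a recent individual $i$ in generation $s$. Each of its last $d-1$ donors is uniform in generation $s+1$, independently of $\mathcal O$ and the other donors' origins. For its parent, condition on
\begin{itemize}
\item the parents, donors and exceptional status of all individuals in generations $0,\dots,s-1$;
\item the whole history of generations $s+1,\dots,t$, and the offspring vector $\nu$ of generation $s+1$;
\item the exceptional status and the last $d-1$ donors of the individuals of generation $s$;
\item the parents of the individuals of generation $s$, other than $i$, that lie on a line of the sample or on the line of parents of a donor of a younger recent individual.
\end{itemize}
This determines $\mathcal O$ and the origins of all the other donors. The last item concerns at most $A_s+dK$ children. Since children are numbered at random, the conditional law of the parent of $i$ is within $(A_s+dK)/N$ of $\nu/N$.

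Let $y_s$ be the distribution of the origin of a member of generation $s+1$ chosen either uniformly or according to $\nu/N$; the estimates below hold for both choices. Put $X_s=\|y_s-\hat y\|$. The total cost of the replacements is at most a sum of $d$ terms of the form
\begin{equation} \label{cost}
\E\Big(\sum_{s<\sigma}M_sX_s\Big)+\frac1N\,\E\Big(\sum_{s<\sigma}M_s(A_s+dK)\Big)\,.
\end{equation}
By \eqref{speed} and the bound on $\E(K^2)$, the second term is $O(n/N)$.

To bound $X_s$, let $\phi$ be the probability that two distinct members of generation $s+1$ have the same origin. Each of $\E\langle y_s,y_s\rangle$, $\E\langle y_s,\hat y\rangle$ and $\E\langle\hat y,\hat y\rangle$ is the probability that two draws coincide. Except with probability $(s+1)u$, a draw from $\hat y$ is the origin of the ancestor in generation $s+1$ of a random sampled individual. After this substitution the two draws are the origins of two members of generation $s+1$ chosen independently of the older history. These are the same member with probability at most $1/n+(s+1)c$. So all three expectations equal $\phi+O(\tau_s)$, and $\E(|y_s-\hat y|_2^2)\le C\tau_s$, where $|\cdot|_2$ is the Euclidean norm.

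For $k<n$, the distance $X_s$ is at most $\sqrt k\,|y_s-\hat y|_2$ plus the $\hat y$-mass of the origins not found among the first $k$ sampled individuals. By exchangeability and \eqref{origins}, this mass has mean at most $C\log(2k)/k$. Taking $k=\lceil\tau_s^{-1/2}\rceil$ gives $\E(X_s)\le C\tau_s^{1/4}$.

Forcing one of the $A_s$ lines to be killed in generation $s$ changes neither $A_s$ nor $y_s$. It moves $\hat y$ by at most the fraction of the sample belonging to that line, and these fractions sum to at most one. Therefore
\[
\E(M_sX_s;\,A_s>l)\le u\,\E(A_sX_s+1;\,A_s>l)\,.
\]
By the Cauchy--Schwarz inequality, \eqref{speed} and $X_s\le1$, the first term of \eqref{cost} is then at most
\[
\frac Cl+Cc\sum_{s\ge0}\frac{\min\{\tau_s^{1/8},(l\tau_s)^{-1}\}}{\tau_s}
\le\frac Cl+C\int_0^\infty\min\Big\{\tau^{1/8},\frac1{l\tau}\Big\}\frac{d\tau}{\tau}\le Cl^{-1/9}\,,
\]
where we used $\tau_s\ge c(s+1)$.

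So, with probability $1-Cl^{-1/9}-o(1)$, the true origins of the donors can be coupled to equal the origins of independent uniform members of the sample. On this event the sample receives its types from the marked partition and the types of the surviving lines by exactly the rule that defines $\Psi_{l,n}$.

It remains to compare these two inputs. By Lemma \ref{marked} and $\Prob(\sigma=t)\le C/l$, the law of the marked partition is within $C/l+o(1)$ of $H_n$. Given the lines up to generation $\sigma<t$, with $A_\sigma=l$, the types of the survivors have law $\mu_l(t-\sigma)$. By \eqref{fixed} this is $\pi_l(ct-c\sigma)+o(1)$. Let $B_\tau$ be the number of lines in the ancestral graph at time $\tau$. Its generator sends $B^2$ to at most $C-B^3/2$, so $\E(B_\tau^2)\le C(1+\tau^{-2})$ for every initial value. The graph therefore has a transition in $[T-h,T]$ with probability at most $Ch$, and $\|\pi_l(T-h)-\pi_l(T)\|\le Ch$ for $0\le h\le T$. As $\E(c\sigma)\le C/l$, this proves \eqref{goal}.
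\end{proof}

\section{Proof of the necessity}

The implication from (b) to (c) is short. For the implication from (c) to (a) we count alleles, and for that we need to know that the number of lines seldom drops by a large factor.

\begin{lemma} \label{drop}
For the unthinned process started from $A_0=m\le N$ lines,
\[
\E\Big(\sum_{k=A_1+1}^m\Big(\frac1k-\frac1m\Big)\Big)\le Cw_m\,.
\]
\end{lemma}
\begin{proof}
The drop $D=m-A_1$ is at most $M_0+r$, where $r$ refers to all $m$ individuals and is independent of $M_0$. By \eqref{errors}, $\E(D(D-1))\le Cm^4c\,\eta_m$. The terms with $k>m/2$ sum to at most $D(D-1)/m^2$, so they contribute $O(w_m)$. If $k\le m/2$ and $A_1<k$, then the first $2k$ lines alone drop by at least $k+1$. By Markov's inequality this has probability at most $Ck^2c\,\eta_{2k}$. Dividing by $k$ and summing gives $O(w_m)$ again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (b) implies (c).]
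Let $E=[0,1]$, let $\gamma$ be the uniform distribution, and give the initial population type $0$. In both the Cannings model and the coalescent, the partition by type agrees with the stationary one, obtained by continuing the genealogy into the past, unless type $0$ occurs in the sample. In the coalescent the time until all lines are killed has mean at most $\sum_m2/(m(m-1+\theta))$, so type $0$ occurs with probability at most $C/T$. By (b) this probability is at most $C/T+o(1)$ in the Cannings model, and $\limsup\|Q_n-\ESF_n\|\le2C/T$. Now let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (c) implies (a).]
We work in the stationary infinite alleles model. Statement (c) remains true if we pass to a subsequence or decrease $n$. Let $\xi_k$ indicate that the $k$th sampled individual has an allele different from all earlier ones, and let $p_k=\E(\xi_k)$. Under the Ewens formula the $\xi_k$ are independent with means $p_k^0=\theta/(\theta+k-1)$, and the number of singleton alleles has bounded second moment.

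\emph{Step 1: $\eps_3\to0$.} Three individuals are all siblings with probability $3c\eps_3$, so some two of them are siblings with probability $3c-6c\eps_3$. Two killings, or a killing and a merger, occur in the same generation with probability $O(c^2)$. Hence three individuals carry three different alleles with probability
\[
\frac{\theta}{\theta+2-4\eps_3}\cdot\frac{\theta}{\theta+1}+o(1)\,.
\]
Comparison with $p_3^0p_2^0$ gives $\eps_3\to0$.

\emph{Step 2: $\eps_n\to0$.} Suppose not. Since $\Delta_m\le\eps_3\to0$, we may arrange that $\eps_n\to h$ with $0<h<1/4$, and then $n\to\infty$.

Let $Z_m$ be the number of singleton alleles in a sample of size $m$, so that $\E(Z_m)=mp_m$. Put $z_1=\max_{m\le n}\E(Z_m)$ and $z_2=\max_{m\le n}\E(Z_m(Z_m-1))$. Let $Y$ be the number of parents with at least two non-exceptional children in the sample. For $2\le m\le n$ and large $N$, Lemma \ref{one} gives
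\[
\E(Y)\ge(1-u)^2(r_m-b_m)\ge(1-u)^2\binom m2c\,(1-2\eps_m)\ge\frac{m^2c}{16}\,.
\]
A singleton is either exceptional, or the child of a singleton among the $A_1$ parents that is not counted by $Y$. The parents not counted by $Y$ form a fraction at most $1-Y/m$ of the $A_1$ parents. By exchangeability,
\begin{align*}
\E(Z_m)&\le mu+(1-mc/16)z_1\,,\\
\E(Z_m(Z_m-1))&\le m^2u^2+2muz_1+(1-mc/16)z_2\,.
\end{align*}
Taking the maximizing $m$ and using $mu\le z_1$, we find $z_1\le\max\{1,8\theta\}$ and $z_2\le24\theta z_1$. With second moments bounded, (c) forces the means of $Z_m$ under the two laws to agree up to $o(1)$, uniformly in $m\le n$. That is,
\begin{equation} \label{ratio}
p_m=(1+o(1))\,p_m^0
\end{equation}
uniformly in $m\le n$.

Next we extend \eqref{ratio} to $m\le Ln$ for any fixed integer $L$. Let $W$ be the number of other members of the population that share the allele of the first individual. Then
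\[
p_m=\E\Big(\prod_{i=1}^{m-1}\Big(1-\frac{W}{N-i}\Big)_{\!+}\Big)\,.
\]
Let $m=\lceil xn\rceil$ with $x>0$ fixed. Since $n=o(N)$, the product equals $\exp(-(1+o(1))xnW/N)$ uniformly for $W\le N/\sqrt n$. For larger $W$ both the product and the exponential are $o(1/n)$. So for $0<x_1<x<x_2$ the function $f(x)=n\,\E(e^{-xnW/N})$ satisfies
\[
f(x_2)-o(1)\le np_{\lceil xn\rceil}\le f(x_1)+o(1)\,.
\]
By \eqref{ratio}, $f(x)\to\theta/x$ for $0<x<1$. The functions $f$ are analytic and bounded by $f(1/2)$ in the half-plane $\operatorname{Re}x>1/2$, so by Vitali's theorem the convergence holds for all $x>0$. Hence $np_{\lceil xn\rceil}\to\theta/x$, uniformly on $[1,L]$ by monotonicity. This is the required extension.

The expected number of alleles in a sample of size $m$ is $p_1+\dots+p_m$. Conditioning on the first generation therefore gives $mu=\E(p_{A_1+1}+\dots+p_m)$. We have $p_k^0\le p_m^0+C(1/k-1/m)$ for $k\le m$, and $\E(m-A_1)\le r_m+mu$. By \eqref{ratio} and Lemma \ref{drop},
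\[
mu\le(1+o(1))\big(p_m^0(r_m+mu)+Cw_m\big)\,,\qquad n\le m\le Ln\,.
\]
Since $p_m^0(r_m+mu)/(mu)=1-\eps_m+o(1)$, this gives $h\le Cw_m/(mc)+o(1)$ uniformly in this range. Divide by $m$ and sum to obtain
\[
h\log L\le C\sum_{k\le Ln}\eta_k+o(1)\le C(3+Lnc)+o(1)\,.
\]
But $Lnu\le Lnp_{Ln}\to\theta$, so $Lnc\le2+o(1)$. Thus $h\log L\le C$ for every $L$, a contradiction.

\emph{Step 3: $\Gamma_n\to0$.} Suppose not. Since $\eps_n\to0$, we may arrange that $\Gamma_n$ has a finite positive limit. By Lemma \ref{one}, $nc\to0$, so Lemma \ref{lines} applies and $\E(\sum_sw_{A_s})\to0$. We separate the two laws with the statistic
\[
J=\sum_{k\le n}\eps_k\xi_k\,,
\]
which we first compare with $J'=\sum_s\eps_{A_s}M_s$.

Let $K_k=\xi_1+\dots+\xi_k$ count the alleles among the first $k$ individuals. Let $K_k'$ count the lines of the whole sample that are killed in generations with $A_s\le k$. As $K_n=K_n'$, summation by parts gives
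\[
J-J'=\sum_{k=2}^{n-1}\Delta_{k+1}(K_k'-K_k)\,.
\]
The variable $(K_k-K_k')_+$ is at most the number of lines of the first $k$ individuals killed while $A_s>k$. This has mean at most $ku\sum_s\Prob(A_s>k)\le C$. Also $\E(K_k')\le\E(K_k)$, by the Markov property at the first generation with $A_s\le k$. Hence $\E|K_k-K_k'|\le C$, and $\E|J-J'|\le C\eps_n\to0$.

Put
\[
q_k=\frac{ku}{ku+r_k}=\frac{\theta}{\theta+(k-1)(1-\eps_k)}\,,\qquad g=\sum_{k\le n}\eps_kq_k\,.
\]
By \eqref{concave}, consecutive values of $\eps_kq_k$ differ by at most $C/k^2$, so $|\eps_kq_k-\eps_mq_m|\le C(1/k-1/m)$ for $k\le m\le n$. Split the sum $g$ into the ranges $A_{s+1}<k\le A_s$ and apply Lemma \ref{drop}. Up to an error tending to zero in $L^1$, this gives
\[
J'-g=\sum_s\zeta_s\,,\qquad \zeta_s=\eps_{A_s}(M_s-q_{A_s}D_s)\,,\qquad D_s=A_s-A_{s+1}\,.
\]
Given $A_s=m$, the mean of $D_s$ is $mu+\E(r_{m-M_s})=mu+r_m+O(m^2c^2)$, because $0\le r_k-r_{k-1}\le kc$. The conditional mean of $\zeta_s$ is thus $O(mc^2)=O(w_m)$. Using $D_s^2\le mD_s$, its conditional second moment is at most $Ccm\eps_m^2$. By \eqref{sums}, the conditional means sum to $o(1)$ in $L^1$, and the remaining martingale has variance at most $C\Gamma_n^2$. Under $Q_n$, therefore, $J-g$ is uniformly integrable and its mean tends to zero.

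Under $\ESF_n$ the statistic $J$ has mean $g_0=\sum_{k\le n}\eps_kp_k^0$ and variance at most $C\Gamma_n^2$. Moreover
\[
g-g_0=\sum_{k\le n}\frac{(k-1)\,q_k\,\eps_k^2}{\theta+k-1}\asymp\Gamma_n^2\,.
\]
So $J-g_0$ is uniformly integrable under both laws, while its two means stay apart. This contradicts (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}.]
In (i), formula \eqref{explicit} g
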